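# Testing Monotone Distributions with a Single Collision Count

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Batu, Kumar, and Rubinfeld showed that $O(\epsilon^{-4}\sqrt n\log n)$ samples suffice to tell a monotone distribution on $[n]$ from one that is $\epsilon$-far from monotone in $L_1$-norm. A short proof of their theorem is given, with better bounds on both samples and time. The test compares two numbers: a count of collisions in which a collision at $i$ has weight $i$, and the value predicted for this count by the upper convex hull of the empirical distribution function. The analysis uses no decomposition into nearly uniform pieces, no uniformity or identity tester, and no linear program. Its only probabilistic tools are the inequalities of Chebyshev and Hoeffding.

With different weights, the same argument gives the optimal $O(\epsilon^{-2}\sqrt n)$ bound when $\epsilon\ge n^{-1/4}\log n$.

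**Keywords:** distribution testing, monotonicity, collisions, Grenander estimator

## 1. INTRODUCTION

Imagine an analyst who records the distances $1,\dots,n$ at which seeds land from a tree, and who asks whether the chance of landing decreases with distance. The answer may be negative in two quite different ways.

(1) The seeds favor some distant range. A plot of the cumulative counts then fails to be concave, and a small sample reveals this.

(2) The ground is furrowed, and the seeds settle uniformly on the even distances. The cumulative plot now looks like a straight line. What gives this distribution away is that two seeds share a position twice as often as the straight line predicts.

Known testers treat these situations separately. They learn a histogram and check its shape, and they also verify that the histogram describes the distribution well. In this paper we show that one comparison detects both.

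### 1.1 Summary of our results

The main result of Batu, Kumar, and Rubinfeld [4, Theorems 10 and 11] is that monotonicity on $[n]$ can be tested with $O(\epsilon^{-4}\sqrt n\log n)$ samples in time $O(\epsilon^{-4}\sqrt n\log^3 n)$, and that $\Omega(\sqrt n)$ samples are necessary. We prove the upper bound with
$$O(\epsilon^{-2}\sqrt n\log n+\epsilon^{-4}\log^3 n)$$
samples and time (Theorem 5). Since $\log^2 n=O(\sqrt n)$, this implies their bounds for all $n$ and $\epsilon$. We also include a direct proof of the lower bound (Theorem 6).

**The idea.** Given a distribution $p$, let $q$ be the monotone distribution whose distribution function is the least concave majorant of that of $p$. A summation by parts shows that
$$\sum_i ip_i^2-\sum_i iq_i^2\ \ge\ \sum_i i(p_i-q_i)^2 .$$
If $p$ is monotone, the left side is zero. If $p$ is $\epsilon$-far from monotone, the right side exceeds $\epsilon^2/(1+\ln n)$ by Cauchy–Schwarz. It therefore suffices to estimate the two sums on the left. The first is a weighted collision probability. The second calls only for a uniformly good estimate of the distribution function, which takes few samples.

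**Optimal sample size.** A change of weights improves the bound to $O(\epsilon^{-2}\sqrt n+\epsilon^{-4}\log^2 n)$ (Section 5). This refinement is not needed for the theorem of [4].

### 1.2 Related work

The algorithm of [4] bisects the domain until every piece is light or has few collisions. Its analysis bounds the number of pieces, and a linear program checks the resulting histogram. Canonne et al. [7] extend this plan to other shapes. Fischer, Lachish, and Vasudev [8] simplify it by drawing the partition in one step, and Roy and Vasudev [13] use the fixed partition of Birgé [5]. All of these test many intervals for uniformity and account separately for the intervals that are light or non-uniform.

The closest work, and the simplest earlier proof known to us, is that of Acharya, Daskalakis, and Kamath [1]. They use $O(\epsilon^{-2}\sqrt n+\epsilon^{-4}\log n)$ samples and show that the first term is necessary. Their proof has four parts: a $\chi^2$ version of Birgé's approximation theorem, a $\chi^2$ learning guarantee for the Laplace estimator, a linear program, and a robust identity test analyzed with truncation and Poisson sampling. Like them, we use one weighted quadratic statistic. Their weights are the reciprocals of learned probabilities, which must be accurate in $\chi^2$-distance. Ours are fixed in advance. As a result, two summations by parts (Lemmas 2 and 3) replace the first three parts, and a variance bound (Lemma 4) replaces the fourth. Our gain over [1] is in simplicity: even in Section 5, our lower-order term is larger than theirs by a factor of $\log n$.

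The individual ingredients are classical. The hull estimator is Grenander's [10], and the sandwich argument in Lemma 3(b) is Marshall's [11]. Lemma 3(a) is a weighted relative of the Pythagorean inequality of isotonic regression [2]. Lemma 2 rests on Khinchine's representation of monotone distributions as mixtures of uniform ones. Collision counting, its variance calculation, and the birthday lower bound go back to [9, 3]. Quadratic U-statistics have also been used to test composite hypotheses about densities; see, for example, [6]. We have not found the present test or its analysis in the literature.

## 2. PRELIMINARIES

Throughout, $n\ge2$, $0<\epsilon\le1$, and $L=1+\ln n$. (For larger $\epsilon$, run the test with $\epsilon=1$.) An algorithm receives independent samples from an unknown distribution $p$ on $[n]$. Drawing a sample and performing an arithmetic operation each take unit time.

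For $x\in\mathbb R^n$ we write $|x|=\sum_i|x_i|$ and $x(I)=\sum_{i\in I}x_i$. A distribution $r$ is *monotone* if $r_1\ge\dots\ge r_n$. In that case $ir_i\le r([1,i])\le 1$ for every $i$. As in [4], we call $p$ *$\epsilon$-monotone* if $|p-r|\le\epsilon$ for some monotone distribution $r$.

Capital letters denote distribution functions, so $P_0=0$ and $P_i=p([1,i])$. Thus $p$ is monotone exactly when the sequence $P$ is concave.

**Definition 1 (Grenander estimate).** *Let $\hat p$ be a distribution on $[n]$. Let $Q_0,\dots,Q_n$ be the least concave sequence with $Q\ge\hat P$, that is, the upper convex hull of the points $(i,\hat P_i)$. The* Grenander estimate *of $\hat p$ is the vector $q$ with $q_i=Q_i-Q_{i-1}$.*

We have $Q_0=0$ and $Q_n=1$. Also $Q\le1$, because the constant $1$ is a concave majorant. Hence $q_1\ge\dots\ge q_n\ge0$, and $q$ is a monotone distribution.

**Notation.** Our inner product and norm are weighted:
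$$\langle x,y\rangle=\sum_{i=1}^n i\,x_iy_i,\qquad \|x\|^2=\langle x,x\rangle .$$
Let $D$ be the minimum of $\|p-r\|^2$ over all monotone distributions $r$. By Cauchy–Schwarz,
$$|x|^2\le\Big(\sum_i \frac1i\Big)\|x\|^2\le L\|x\|^2. \tag{1}$$
So $D=0$ if $p$ is monotone, and $D>\epsilon^2/L$ if $p$ is not $\epsilon$-monotone.

## 3. THE WEIGHTED NORM

This section involves no randomness. The first lemma explains the choice of weights: the inner product of $x$ with a monotone distribution is an average of interval sums of $x$.

**Lemma 2.** *Let $r$ be a monotone distribution. If $|x(I)|\le\gamma$ for every interval $I\subseteq[n]$, then $|\langle r,x\rangle|\le\gamma$.*

**Proof.** With $r_{n+1}=0$,
$$\langle r,x\rangle=\sum_{k=1}^n(r_k-r_{k+1})\sum_{i=1}^k ix_i .$$
The inner sum equals $\sum_{j=1}^k x([j,k])$, so its absolute value is at most $k\gamma$. The differences $r_k-r_{k+1}$ are nonnegative, and $\sum_k k(r_k-r_{k+1})=\sum_k r_k=1$. $\square$

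Next we prove the inequality from the introduction, allowing for error in the distribution function.

**Lemma 3.** *Let $p$ and $\hat p$ be distributions on $[n]$, let $\Delta=\max_i|P_i-\hat P_i|$, and let $q$ be the Grenander estimate of $\hat p$.*

*(a) In all cases, $\|p\|^2-\|q\|^2\ge D-4\Delta$.*

*(b) If $p$ is monotone, then $\|p\|^2-\|q\|^2\le4\Delta$.*

**Proof.** (a) Let $G=Q-\hat P\ge0$, and let $a<b$ be the positions of two consecutive vertices of the hull. Then $G_a=G_b=0$, so
$$\sum_{a<i\le b}i(\hat p_i-q_i)=\sum_{a<i\le b}i(G_{i-1}-G_i)=\sum_{a<i<b}G_i\ \ge\ 0 .$$
On $a<i\le b$, the value $q_i$ is a nonnegative constant. Multiplying by this constant and summing over the edges of the hull gives $\langle q,\hat p-q\rangle\ge0$. Every interval sum of $p-\hat p$ has absolute value at most $2\Delta$, so Lemma 2 gives $\langle q,p-\hat p\rangle\ge-2\Delta$. Therefore
$$\|p\|^2-\|q\|^2=\|p-q\|^2+2\langle q,p-\hat p\rangle+2\langle q,\hat p-q\rangle\ \ge\ D-4\Delta .$$

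(b) The sequence $P+\Delta$ is a concave majorant of $\hat P$, so $P-\Delta\le\hat P\le Q\le P+\Delta$. Every interval sum of $p-q$ thus has absolute value at most $2\Delta$. By Lemma 2,
$$\|p\|^2-\|q\|^2=\langle p,p-q\rangle+\langle q,p-q\rangle\le4\Delta.\qquad\square$$

## 4. MONOTONICITY ON THE LINE

By Lemma 3, all that remains is to estimate $\|p\|^2$. We do this first, then state the test, and finish with the lower bound.

**Weighted collisions.** Given samples $X_1,\dots,X_m$ from $p$, let $N_i$ be the number of samples equal to $i$, and set
$$Z=\binom m2^{-1}\sum_{i=1}^n i\binom{N_i}2 .$$

**Lemma 4.** *Let $0<\delta\le1$ and $m\ge5000(\sqrt n/\delta+1/\delta^2)$. With probability at least $5/6$,*
$$\big|Z-\|p\|^2\big|\le\tfrac14\max(D,\delta).$$

**Proof.** The statistic $Z$ is the average of $Y_{st}=X_s\cdot\mathbf 1[X_s=X_t]$ over all pairs $s<t$. Each $Y_{st}$ has mean $\|p\|^2$, and disjoint pairs give independent variables. Each pair shares one index with $2(m-2)$ other pairs. Hence
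$$\operatorname{Var}Z\le\frac{\mathrm E[Y_{12}^2]+2(m-2)\,\mathrm E[Y_{12}Y_{13}]}{\binom m2}\le\frac4{m^2}\sum_i i^2p_i^2+\frac4m\sum_i i^2p_i^3 .$$
Write $p=r+x$, where $r$ is a monotone distribution and $\|x\|^2=D$. Since $ir_i\le1$ and $i|x_i|\le\sqrt{nD}$,
$$\begin{aligned}
\sum_i i^2p_i^2&\le2\sum_i(ir_i)^2+2\sum_i i^2x_i^2\le2n+2nD,\\
\sum_i i^2p_i^3&\le4\sum_i(ir_i)^2r_i+4\sum_i(i|x_i|)(ix_i^2)\le4+4\sqrt n\,D^{3/2}.
\end{aligned}\tag{2}$$
Let $\tau=\max(D,\delta)$. By Chebyshev's inequality, the probability of failure is at most
$$\frac{16\operatorname{Var}Z}{\tau^2}\le\frac{128\,n(1+\tau)}{m^2\tau^2}+\frac{256\,(1+\sqrt n\,\tau^{3/2})}{m\tau^2}.$$
The right side decreases in $\tau$, so we may replace $\tau$ by $\delta$. As $\delta\le1$, the result is at most
$$256\left(\frac n{m^2\delta^2}+\frac1{m\delta^2}+\frac{\sqrt n}{m\delta}\right)\le\frac{768}{5000}<\frac16.\qquad\square$$

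**The algorithm.** One sample serves for both $Z$ and $q$. The analysis does not need them to be independent.

> **Algorithm HullTest**
>
> 1. Let $\delta=\epsilon^2/L$. Draw $m=\lceil5000(\sqrt n/\delta+L/\delta^2)\rceil$ samples from $p$.
> 2. Compute $Z$, and the Grenander estimate $q$ of the empirical distribution $\hat p_i=N_i/m$.
> 3. Output PASS if $Z-\|q\|^2\le\delta/2$, and FAIL otherwise.

**Theorem 5.** *With probability at least $2/3$,* **HullTest** *outputs PASS if $p$ is monotone, and FAIL if $p$ is not $\epsilon$-monotone. Its sample size and running time are both*
$$O(\epsilon^{-2}\sqrt n\log n+\epsilon^{-4}\log^3n),$$
*and in particular $O(\epsilon^{-4}\sqrt n\log n)$.*

**Proof.** Each $\hat P_i$ is an average of $m$ independent indicators with mean $P_i$. Hoeffding's inequality says that $\Pr[|\hat P_i-P_i|>\gamma]\le2e^{-2m\gamma^2}$. A union bound gives
$$\Pr[\Delta>\delta/16]\le2ne^{-m\delta^2/128}\le 2ne^{-39L}<1/6 .$$
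So with probability at least $2/3$, both $4\Delta\le\delta/4$ and the conclusion of Lemma 4 hold. Assume that they do.

If $p$ is monotone, then $D=0$, and Lemma 3(b) gives
$$Z-\|q\|^2\le\delta/4+\delta/4=\delta/2 .$$
If $p$ is not $\epsilon$-monotone, then $D>\delta$ by (1), and Lemma 3(a) gives
$$Z-\|q\|^2\ge D-\delta/4-D/4>\delta/2 .$$
In both cases the output is correct.

For the running time, sort the samples by two passes of radix sort in base $\lceil\sqrt n\rceil$. This takes time $O(m+\sqrt n)=O(m)$ and yields the nonzero $N_i$, and hence $Z$. The hull is nondecreasing and $\hat P$ rises only at sampled values. So the hull is determined by $(0,0)$, $(n,1)$, and the points $(i,\hat P_i)$ with $N_i>0$. The usual stack scan of these sorted points finds it in time $O(m)$. Finally, an edge of slope $\sigma$ from position $a$ to position $b$ contributes $\sigma^2(b-a)(a+b+1)/2$ to $\|q\|^2$. $\square$

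**Lower bound.** The birthday argument applies directly, without the reduction from uniformity testing used in [4].

**Theorem 6.** *Let $\epsilon<1/2$. Any algorithm with the PASS/FAIL guarantee of Theorem 5 needs $\Omega(\sqrt n)$ samples.*

**Proof.** Let $n\ge4$ and $k=\lfloor n/4\rfloor$. The uniform distribution $u$ on $[4k]$ is monotone on $[n]$. From each of the $2k$ pairs $\{2j-1,2j\}$ choose one element by an independent fair coin, and let $p$ be uniform on the chosen elements.

Each block $[4j-3,4j]$ has an unchosen element $a$ in its first pair and a chosen element $b$ in its second. Any monotone $r$ has $r_a\ge r_b$, so $|p_a-r_a|+|p_b-r_b|\ge1/(2k)$. Summing over the $k$ blocks gives $|p-r|\ge1/2$. Thus $p$ is never $\epsilon$-monotone.

Under both $u$ and the random $p$, the pairs containing the $m$ samples are independent and uniform. Given any sequence of distinct pairs, the positions within the pairs are independent fair bits in both cases. The two probabilities of PASS therefore differ by at most the probability that a pair repeats, which is at most $\binom m2/(2k)$. They must differ by at least $1/3$, so $m^2\ge4k/3$. $\square$

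## 5. OPTIMAL SAMPLE SIZE

The factor $\log n$ in the leading term of Theorem 5 disappears if we reduce the largest weights. Let $w_0=0$, and for $i\in[n]$ let $w_i$ be $\min(i,\sqrt{ni}/L)$ rounded down to a number of the form $2^j$ with $j\in\mathbb Z$. Use $w_i$ in place of the weight $i$ in the inner product and in $Z$, and run **HullTest** with
$$\delta=\frac{\epsilon^2}{6L},\qquad m=\left\lceil5000\Big(\frac{\sqrt n}{L\delta}+\frac1{\delta^2}\Big)\right\rceil .$$
In place of the union bound we use the Dvoretzky–Kiefer–Wolfowitz inequality in Massart's form [12]: for $m$ independent samples from any distribution on the line and any $\gamma>0$, we have $\Pr[\Delta>\gamma]\le2e^{-2m\gamma^2}$.

**Theorem 7.** *The modified algorithm has the PASS/FAIL guarantee of Theorem 5. Its sample size and running time are $O(\epsilon^{-2}\sqrt n+\epsilon^{-4}\log^2n)$.*

**Proof.** The weights are nondecreasing, satisfy $w_i\le\min(i,n/L)$, and have
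$$\sum_{i=1}^n\frac1{w_i}\le2\sum_{i=1}^n\Big(\frac1i+\frac L{\sqrt{ni}}\Big)\le6L .$$
So (1) holds with $6L$ in place of $L$, and again $D>\delta$ when $p$ is not $\epsilon$-monotone.

In Lemma 2, the inner sum becomes $\sum_{j=1}^k(w_j-w_{j-1})\,x([j,k])$, whose absolute value is at most $w_k\gamma\le k\gamma$. In Lemma 3, the sum over an edge becomes $\sum_{a<i<b}(w_{i+1}-w_i)G_i\ge0$. Both lemmas therefore remain true.

In Lemma 4, we now have $w_ir_i\le1$, $\ w_i|x_i|\le\sqrt{nD/L}$, and $\sum_i w_i^2r_i^2\le(n/L^2)\sum_i ir_i^2\le n/L^2$. The bounds (2) become
$$\sum_iw_i^2p_i^2\le\frac{2n}{L^2}(1+LD),\qquad\sum_iw_i^2p_i^3\le4+4\sqrt{n/L}\;D^{3/2}.$$
Since $L\delta\le1$, the same use of Chebyshev's inequality bounds the probability of failure by
$$256\left(\frac n{m^2L^2\delta^2}+\frac1{m\delta^2}+\frac{\sqrt n}{mL\delta}\right)<\frac16 .$$
Also $\Pr[\Delta>\delta/16]\le2e^{-39}<1/6$. Correctness now follows exactly as in Theorem 5.

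Finally, $w_i\ge2^j$ exactly when $i\ge\max(2^j,4^jL^2/n)$, so $w$ is constant on each of $O(\log n)$ explicit intervals. Cutting the edges of the hull at their endpoints lets us compute $\|q\|^2$ in time $O(m)$. $\square$

For $\epsilon\ge n^{-1/4}\log n$ the bound is $O(\epsilon^{-2}\sqrt n)$, which matches the lower bound of [1].

## 6. REFERENCES

[1] J. Acharya, C. Daskalakis, and G. Kamath. Optimal testing for properties of distributions. *Advances in Neural Information Processing Systems 28*, 2015. arXiv:1507.05952.

[2] R. E. Barlow, D. J. Bartholomew, J. M. Bremner, and H. D. Brunk. *Statistical Inference under Order Restrictions*. Wiley, 1972.

[3] T. Batu, L. Fortnow, R. Rubinfeld, W. D. Smith, and P. White. Testing that distributions are close. *Proc. 41st IEEE Symposium on Foundations of Computer Science*, pages 259–269, 2000.

[4] T. Batu, R. Kumar, and R. Rubinfeld. Sublinear algorithms for testing monotone and unimodal distributions. *Proc. 36th ACM Symposium on Theory of Computing*, pages 381–390, 2004.

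[5] L. Birgé. On the risk of histograms for estimating decreasing densities. *Annals of Statistics*, 15(3):1013–1022, 1987.

[6] A. D. Bull and R. Nickl. Adaptive confidence sets in $L^2$. arXiv:1111.5568, 2011.

[7] C. L. Canonne, I. Diakonikolas, T. Gouleakis, and R. Rubinfeld. Testing shape restrictions of discrete distributions. arXiv:1507.03558, 2015.

[8] E. Fischer, O. Lachish, and Y. Vasudev. Improving and extending the testing of distributions for shape-restricted properties. arXiv:1609.06736, 2016.

[9] O. Goldreich and D. Ron. On testing expansion in bounded-degree graphs. *Electronic Colloquium on Computational Complexity*, TR00-020, 2000.

[10] U. Grenander. On the theory of mortality measurement, Part II. *Skandinavisk Aktuarietidskrift*, 39:125–153, 1956.

[11] A. W. Marshall. Discussion of Barlow and van Zwet's paper. In *Nonparametric Techniques in Statistical Inference*, pages 174–176. Cambridge University Press, 1970.

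[12] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18(3):1269–1283, 1990.

[13] S. Roy and Y. Vasudev. Testing properties of distributions in the streaming model. arXiv:2309.03245, 2023.
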